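# A classification of nonparametric saturated nonresponse mechanisms for incomplete multivariate data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all nonresponse models for categorical data that are defined by conditional independence, have no testable implications, and identify the distribution of the study variables. Each is obtained by dividing the items into an ordered sequence of blocks and assuming, within each block, either missingness at random or itemwise conditionally independent nonresponse. In particular, these two assumptions are the only ones that treat the items symmetrically. No graphical representation is assumed. We also determine which missingness indicators can serve as predictors in chained-equations imputation without making the equations incompatible. Finally, when independence may be imposed for specific missingness patterns, we show that $p$ items admit exactly $p+1$ symmetric nonparametric saturated models: missingness at random, and a family running from itemwise conditionally independent nonresponse to the complete-case missing-variable restriction.

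## 1 Introduction

Inference from incomplete data requires an assumption about why values are missing. Ideally, the assumption determines the joint distribution of the items and their missingness indicators, and can never conflict with what was observed. Models with both properties are called nonparametric saturated (Robins, 1997). Examples for nonmonotone categorical data include missingness at random (Rubin, 1976; Gill et al., 1997), the permutation and group permutation models of Robins (1997), and the itemwise conditionally independent nonresponse model of Sadinle and Reiter (2017), also known as no self-censoring (Shpitser, 2016; Malinsky et al., 2022). All of these can be expressed through conditional independence. Sadinle and Reiter (2017) asked when one of their independence statements can be traded for another without losing saturation. More generally, one would like to know the whole list of assumptions from which an analyst can choose.

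In this article we obtain that list. We allow arbitrary conditional independence statements among the items, their missingness indicators and their recorded versions, provided that together they restrict only the nonresponse mechanism. Theorem 3 shows that such a model is untestable and identifies the distribution of the items if and only if it is what we call a block model. In a block model, nonresponse occurs for one block of items at a time, and within each block it is either at random or itemwise conditionally independent. These two mechanisms are therefore the only building blocks, and they can be combined only in sequence. Theorem 6 classifies the symmetric models in a richer language, which includes the complete-case restriction of Little (1993). It produces $p-2$ further models that, to our knowledge, are new.

The saturation of block models is essentially known. Robins (1997) treated blocks that are missing at random, and Sadinle and Reiter (2018) showed how to combine different assumptions sequentially. Our contribution is the converse. The closest result is due to Saki and Faghihi (2026). They proved, for finite tables, a conjecture of Nabi, Bhattacharya, Shpitser and Robins: among directed acyclic graph models with unrestricted observed-data and item distributions, only permutation models identify the distribution of the items. That class of graphs contains neither missingness at random nor itemwise conditionally independent nonresponse. It does allow latent variables, which we do not consider, so neither classification formally contains the other. Identification and testability for given graphs were studied by Mohan and Pearl (2014), Nabi et al. (2020) and Nabi and Bhattacharya (2023).

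## 2 Setup

Let $X=(X_1,\ldots,X_p)$, $p\ge2$, where each $X_j$ takes values in a finite set that contains $0$ and $1$. Let $M_j=1$ if item $j$ is missing and $M_j=0$ otherwise. The recorded version $X_j^*$ equals $X_j$ if $M_j=0$ and a blank symbol otherwise. For a pattern $m\in\{0,1\}^p$, we write $x_{\bar m}$ for the observed coordinates of $x$ and $|m|$ for the number of missing items. The pattern in which only item $j$ is missing is $e_j$.

A full-data distribution is written $g(x,m)=q(x)\pi(m\mid x)$, where $\pi$ is the nonresponse mechanism. Summing over the missing coordinates gives the observed-data distribution $f(x_{\bar m},m)$, and we call $g$ a completion of $f$. The same letters denote the corresponding marginal and conditional distributions.

**Definition 1.** A *conditional independence model* is the set $\mathcal G$ of strictly positive full-data distributions that satisfy a given list of statements $A\perp B\mid C$, where $A$, $B$ and $C$ are subsets of $\{X_j,M_j,X_j^*:j=1,\ldots,p\}$. It is a *nonresponse model* if membership in $\mathcal G$ depends only on $\pi$.

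The second condition is the usual requirement that the distribution of the items be unrestricted and vary independently of the mechanism; see Nabi et al. (2022, Section 2.3).

A model is *nonparametric saturated* if it contains exactly one completion of every positive $f$. It *identifies* a quantity if any two members with the same $f$ agree on that quantity. It is *untestable* if the observed-data distributions of its members are dense, as in Simas et al. (2026). A statement is *valid* if it holds for every member.

We repeatedly use the following limiting argument, a version of which appears in Saki and Faghihi (2026). If $\mathcal G$ is untestable, then every $f$, even one with zeros, has a completion, possibly with zeros, that satisfies all valid statements. Indeed, we can approximate $f$ using members of $\mathcal G$ and pass to a convergent subsequence. Conditional independence statements are polynomial identities, so they hold in the limit. Whenever we use this argument, the items that we do not mention are always observed and equal to $0$.

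For use in examples, we fix functions $s_j=s_j(x_j)\in\{-1,1\}$ and a positive product distribution $u(x)$ under which each $s_j$ has mean zero.

## 3 Modeling nonresponse one block at a time

A mechanism is *at random* if $\pi(m\mid x)$ does not depend on $x_j$ whenever $m_j=1$. It is *itemwise conditionally independent*, or itemwise for short, if $\pi(M_j=1\mid m_{-j},x)$ does not depend on $x_j$, for every $j$.

The itemwise model is nonparametric saturated (Sadinle and Reiter, 2017). This is also the case $r=1$ of Theorem 5 below, whose proof uses no other result. For missingness at random we need the following form of a result of Gill et al. (1997).

**Lemma 1.** *If $f(x,0)>0$ for all $x$, then $f$ has exactly one completion that is missing at random. Its item distribution is the unique positive solution of*
$$\sum_m \frac{f(x_{\bar m},m)}{q(x_{\bar m})}=1\quad\text{for all }x. \tag{1}$$

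*Proof.* Such a completion must have $q>0$ and $\pi(m\mid x)=f(x_{\bar m},m)/q(x_{\bar m})$. Equation (1) says that this expression is a mechanism. It is also the stationarity equation of
$$\sum_m\sum_{x_{\bar m}}f(x_{\bar m},m)\log q(x_{\bar m})-\sum_xq(x)$$
over positive arrays $q$. Because of the complete cases, this function is strictly concave and tends to $-\infty$ at the boundary. It also tends to $-\infty$ at infinity, so (1) has exactly one solution. Multiplying (1) by $q(x)$ and summing shows that the solution has total mass one. ∎

Now let $B_1,\ldots,B_L$ be an ordered partition of the items, and label each block either at random or itemwise. The subscripts $<l$ and $>l$ refer to the blocks before and after $B_l$. Put $Z_l=(X^*_{<l},X_{>l})$.

**Definition 2.** The *block model* of the labelled partition consists of the positive distributions for which
$$\pi(m\mid x)=\prod_{l=1}^L\kappa_l(m_{B_l}\mid x_{B_l},z_l),$$
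where, for each value of $z_l$, the kernel $\kappa_l$ is a mechanism for $B_l$ of the labelled type.

Thus nonresponse in a block may depend on the recorded values of earlier blocks and the true values of later ones. The two labels coincide for a block with one item, and partitions into single items give the permutation models.

For $j\in B_l$ define
$$D_j=\begin{cases}B_1\cup\cdots\cup B_{l-1},&\text{if }B_l\text{ is at random},\\ (B_1\cup\cdots\cup B_l)\setminus\{j\},&\text{if }B_l\text{ is itemwise}.\end{cases}\tag{2}$$

**Theorem 1.** *Every block model is a nonparametric saturated nonresponse model. A positive distribution belongs to it if and only if, for every $j$,*
$$\pi(m\mid m_{D_j},x)\text{ does not depend on }x_j\text{ whenever }m_j=1.\tag{3}$$

*Proof.* Let $j\in B_l$ and $m_j=1$. In the block model, the probability in (3) is $\prod_{h>l}\kappa_h$ multiplied by $\kappa_l$ if $B_l$ is at random, and by $\kappa_l(M_j=1\mid m_{B_l\setminus\{j\}},x_{B_l},z_l)$ if it is itemwise. None of these factors depends on $x_j$.

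Conversely, summing (3) over later indicators shows that $\pi(m_{\le h}\mid m_{D_j},x)$ is free of $x_j$ for every $h\ge l$. The case $h=l$ shows that $\pi(m_{B_l}\mid m_{<l},x)$ has the labelled type. Ratios of consecutive cases show that the kernels of later blocks do not depend on $x_j$ when $m_j=1$. This is Definition 2.

Condition (3) is equivalent to the two statements
$$X_j\perp M_j\mid X_{-j},M_{D_j},\qquad X_j\perp M\mid X_{-j},M_{D_j},X_j^*,$$
so the block model is a nonresponse model.

Finally, apply the single-block results within each stratum of $Z_l$. They show that a positive distribution of $(Z_l,X^*_{B_l})$ arises from exactly one positive distribution of $(Z_l,X_{B_l})$ and one positive kernel $\kappa_l$ of the labelled type. Now $(Z_L,X^*_{B_L})$ is the observed data, $(Z_l,X_{B_l})=(Z_{l-1},X^*_{B_{l-1}})$, and $(Z_1,X_{B_1})=X$. Proceeding from $l=L$ down to $l=1$ gives existence and uniqueness of the completion. ∎

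## 4 Completeness of the class of block models

### 4.1 Reduction to two kinds of statements

We first discard statements that can be refuted one at a time. Arguments of this type appear in Mohan and Pearl (2014) and Sadinle and Reiter (2017).

**Lemma 2.** *An untestable conditional independence model can be defined by statements of the following forms:*

*(i) $X_j\perp M_j\mid C$, where $C$ contains no variable of item $j$;*

*(ii) $X_j\perp b\mid C$, where $X_j^*\in C$, $X_j\notin C$, and $b\notin C$ is a variable of another item.*

*If the original list involves no recorded versions, only form (i) is needed.*

*Proof.* By the chain rule, $A\perp B\mid C$ is equivalent to the statements $a_s\perp b_t\mid C,a_{<s},b_{<t}$, for any enumerations of $A$ and $B$. We insert $M_j$ before each occurrence of $X_j^*$ in these enumerations. To each conditioning set we add $M_j$ if $X_j^*$ is present, and $X_j^*$ if both $X_j$ and $M_j$ are present. We then discard the trivial statements $a\perp b\mid C$ in which $a$ or $b$ belongs to $C$. In the remaining ones, if $a$ or $b$ is $X_j^*$, then $M_j\in C$ and $X_j\notin C$.

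Suppose that $a$ and $b$ belong to the same item $j$. Positivity rules out $a=b$. It also rules out $\{a,b\}=\{X_j,X_j^*\}$, since these variables are equal and nondegenerate given $C$ when $M_j=0$. This leaves form (i).

Suppose that they belong to different items $j$ and $k$, and that the statement is not of form (ii). Each of $a,b$ is then either an indicator, or a value of an item whose true and recorded versions are both absent from $C$. We apply the limiting argument to three observed-data distributions.

* If both are values, let there be no nonresponse and let $X_j=X_k$ be uniform on $\{0,1\}$.
* If $a$ is a value and $b=M_k$, let only item $k$ be subject to nonresponse, let $X_j=M_k$, and give $X_k$ full support among the complete cases.
* If both are indicators, let $M_j=M_k$ be nondegenerate, and give $(X_j,X_k)$ full support among the complete cases.

In every completion we have $a=b$, and each value of $C$ that occurs with $b=1$ also occurs with $b=0$. The statement therefore fails, which is a contradiction.

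If the original list has no recorded versions, then $X_j^*$ enters $C$ only together with $X_j$, so form (ii) cannot occur. ∎

For nonresponse models we can also condition on all the other items. Define
$$\begin{aligned}S(j;D)&:\quad X_j\perp M_j\mid X_{-j},M_D, && j\notin D,\\ H(j,k;D)&:\quad X_j\perp M_k\mid X_{-j},M_D,M_j=1, && j\ne k,\ \ j,k\notin D.\end{aligned}$$

**Lemma 3.** *An untestable nonresponse model is defined by its valid statements of the forms $S$ and $H$.*

*Proof.* Use the statements of Lemma 2. A positive mechanism $\pi$ belongs to the model if and only if they hold for $q\pi$ for every $q$. By continuity, $q$ may have zeros.

In form (ii), the variable $b$ cannot be $X_k$ or $X_k^*$. To see this, let $q$ be supported on two points $x,x'$ that differ exactly in coordinates $j$ and $k$. Take a pattern with $m_j=1$, and with $m_k=1$ if and only if $X_k^*\in C$. The points $(x,m)$ and $(x',m)$ give the same value of $C$. Given that value, $X_j$ is nondegenerate and is determined by $b$, contradicting the statement.

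Every defining statement therefore reads $X_j\perp M_k\mid C$, possibly with $k=j$. Let $M_E$ be the indicators in $C$. A value of $C$ fixes $M_E=e$ and a set of coordinates of $X$ that depends only on $e$. If $x_j$ is among the fixed coordinates, the statement imposes nothing at that value. Otherwise, it holds at that value for every $q$ if and only if $\pi(M_k=1\mid M_E=e,x)$ is constant in the remaining coordinates. Sufficiency is clear. For necessity, two-point choices of $q$ compare any two compatible points that differ in coordinate $j$, and two points that agree there can both be compared with a third.

The model is thus defined by conditions each of which says that some $\pi(M_k=1\mid M_E=e,x)$ is free of a single coordinate. Consequently, $\pi$ belongs to the model if and only if all its slices do. Here a slice is a mechanism obtained from $\pi$ by freezing all coordinates but one.

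Consider a slice that depends only on $x_j$. We may check its membership using the uniform $q$. The other items are then independent of each other and of $(X_j,M)$, so the defining statements for those items hold automatically. A defining statement $X_j\perp M_k\mid C$ reduces to $S(j;E)$ if $k=j$, and to $H(j,k;E\setminus\{j\})$ otherwise. These statements hold for all slices in coordinate $j$ exactly when they hold for $\pi$. ∎

### 4.2 Which statements can be combined

Statements that are untestable separately may be testable together. The next lemma shows that the resulting constraints are severe, and that they can be detected using three items.

**Lemma 4.** *Suppose that a nonresponse model is untestable, and that for every $j$ some statement $S(j;D_j)$ is valid. Then:*

*(a) the set $D_j$ is unique;*

*(b) if $j,k,l$ are distinct and $l\in D_k\setminus D_j$, then $j\in D_k$ and $k\notin D_j$;*

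*(c) if $H(j,k;D)$ is valid, then $D_j\subseteq D$.*

*Proof.* In each case we give an observed-data distribution with no completion that satisfies the valid statements. Only the listed patterns have positive probability, and sets of indices are restricted to the items involved. In a stratum of $(X_{-j},M_{D_j})$, we call the units with $M_j=0$ donors. If the stratum has donors, then $S(j;D_j)$ assigns their distribution of $X_j$ to the units with $M_j=1$.

*(a)* Suppose that $S(1;D)$ and $S(1;D')$ are valid, with $2\in D\setminus D'$. Use patterns $00$, $10$ and $01$. Let $X_2$ be uniform when observed, and let $X_1=0$ in pattern $00$ and $X_1=1$ in pattern $01$. The first statement gives $X_1=0$ whenever $M_1=1$. Every value of $X_2$ occurs with $M_1=1$, so the second statement gives $X_1=0$ almost surely, a contradiction.

*(b)* Relabel $(k,j,l)$ as $(1,2,3)$. We must exclude three configurations:
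$$\text{I: }D_1=\{3\},\ D_2=\emptyset;\qquad \text{II: }D_1=\{2,3\},\ D_2=\{1\};\qquad \text{III: }D_1=\{3\},\ D_2=\{1\}.$$
For a fixed value $z$ of $X_3$, write $T_m(x_1,x_2)=g(x_1,x_2,z,m)$. Define the odds ratio
$$\omega(T)=\frac{T(0,0)\,T(1,1)}{T(0,1)\,T(1,0)}.$$
We use the following fact. If $T'$ and $T''$ are positive tables and
$$T=a(x_2)T'=b(x_1)T''$$
is not identically zero, then $T$ is positive and $\omega(T')=\omega(T'')$. This holds because the support of $T$ is both a union of rows and a union of columns.

For configuration I, use patterns $000$, $110$ and $001$. Let the observed items be jointly uniform in the first two, and let $X_1=X_2=0$ in the third. Given a completion, choose $z$ with $T_{001}\ne0$. Then
$$\omega(T_{000})=1<\omega(T_{000}+T_{001}).\tag{4}$$
However, the statements for items 1 and 2 give $T_{110}=a(x_2)T_{000}=b(x_1)(T_{000}+T_{001})$, contradicting (4).

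For configuration II, add patterns $100$ and $010$, with jointly uniform observed items. Choose $z$ as before. The tables
$$T_{100}=a(x_2)T_{000},\qquad T_{010}=b(x_1)(T_{000}+T_{001})$$
are positive, and by (4) they have different odds ratios. This contradicts $T_{110}=a'(x_2)T_{010}=b'(x_1)T_{100}$.

In configuration III we have $D_3\neq\{1,2\}$, since otherwise the items $(3,1,2)$ would be in configuration II. Use patterns $000$, $100$, $010$, $001$ and $111$. Let $X_3=0$ whenever it is observed, and take $z=0$. In the first three patterns let the other observed items be jointly uniform, with $T_{000}\equiv c$. Let the observed table of pattern $001$ equal $3c$ at $(0,0)$ and $c$ elsewhere. The statements for items 2 and 1 show in turn that
$$T_{010}=b(x_1)(T_{000}+T_{001}),\qquad T_{100}=a(x_2)(T_{000}+T_{010})$$
are positive. Every stratum of $(X_1,X_2,M_{D_3})$ therefore has donors for item 3, so $X_3=0$ almost surely. Hence $T_{001}$ is the observed table, and $\omega(T_{001})=3$. Since $T_{111}=a'(x_2)T_{001}=b'(x_1)T_{100}$, we reach the contradiction
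$$3=\omega(T_{100})=\omega(T_{000}+T_{010})=\frac{1+4b(0)}{1+2b(0)}<2 .$$

*(c)* Take $j=1$, and let $\alpha\ne\beta$ be positive distributions for $X_1$.

Suppose first that $k\in D_1$, and relabel $k$ as $2$. Use all four patterns of two items. Let $X_2=0$ when observed, and let $X_1$ have distribution $\alpha$ in pattern $00$ and $\beta$ in pattern $01$. By $S(1;\{2\})$, its distribution in pattern $10$ is $\alpha$. All strata for item 2 then have donors, so $X_2=0$ almost surely. In pattern $11$, the distribution of $X_1$ is now $\beta$ by $S(1;\{2\})$ and $\alpha$ by $H(1,2;\emptyset)$, which is impossible.

Suppose next that $k\notin D_1$ and that some $l$ lies in $D_1\setminus D$. Relabel $(l,k)$ as $(2,3)$. By (b), $3\notin D_2$. Use patterns $000$, $010$, $101$ and $110$. When observed, let $X_2=0$ and let $X_3$ be uniform and independent of the other observed items. Let $X_1$ have distribution $\alpha$ in pattern $000$ and $\beta$ in pattern $010$.

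Given a completion, condition on a value of $X_3$ that occurs in pattern $101$. All four patterns still have positive probability. By $S(1;\{2\})$, the distribution of $X_1$ in pattern $101$ is $\alpha$. As $D_2\subseteq\{1\}$, patterns $000$ and $101$ supply donors in all strata for item 2, so $X_2=0$. Then $S(1;\{2\})$ gives $X_1$ the distribution $\beta$ in pattern $110$. But $H(1,3;\emptyset)$ requires the same distribution in patterns $101$ and $110$. ∎

**Lemma 5.** *Sets $D_j\subseteq\{1,\ldots,p\}\setminus\{j\}$ that satisfy Lemma 4(b) have the form (2).*

*Proof.* Consider two items $j$ and $k$. If the relations $j\in D_k$ and $k\in D_j$ both hold or both fail, then (b) gives
$$D_j\setminus\{k\}=D_k\setminus\{j\},\tag{5}$$
and so $|D_j|=|D_k|$. If $j\in D_k$ and $k\notin D_j$, then (b) gives $D_j\subseteq D_k\setminus\{j\}$, and so $|D_j|<|D_k|$.

Group the items into blocks by increasing $|D_j|$. It follows that $D_j$ contains all earlier blocks and meets no later block. Within a block, the relation $k\in D_j$ is symmetric. By (5), two pairs in the block that share an item are either both related or both unrelated. Hence all pairs in the block are related, or none is. We label the block itemwise in the first case and at random in the second. ∎

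**Theorem 2.** *An untestable nonresponse model that identifies the marginal distribution of each item contains a block model.*

*Proof.* Suppose that no statement $S(j;D)$ is valid for some $j$. For $|\epsilon|<1$, consider
$$g(x,m)=2^{-p}u(x)(1+\epsilon m_js_j).\tag{6}$$
The mechanism depends only on $x_j$, and the indicators other than $M_j$ are independent fair coins. By Lemma 3, $g$ belongs to the model. Varying $\epsilon$ changes the distribution of $X_j$ but not the observed-data distribution, contrary to hypothesis.

Lemmas 4 and 5 therefore apply and produce a labelled partition. In its block model, summing (3) gives $S(j;D_j)$. Taking ratios of such sums gives every $H(j,k;D)$ with $D\supseteq D_j$. By Lemma 4(a) and (c), the block model satisfies all the valid $S$ and $H$ statements, and Lemma 3 completes the proof. ∎

Thus, even if only univariate distributions are of interest, no untestable nonresponse model offers an answer that is not already given by a block model.

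### 4.3 The classification

It remains to show that any weakening of a block model loses identification of the distribution of $X$. The construction below extends the two-item criss-cross obstruction (Nabi and Bhattacharya, 2023; Saki and Faghihi, 2026) to sets of indicators and to blocks that are missing at random.

**Theorem 3.** *For a nonresponse model $\mathcal G$, the following are equivalent:*

*(a) $\mathcal G$ is nonparametric saturated;*

*(b) $\mathcal G$ is untestable and identifies the distribution of $X$;*

*(c) $\mathcal G$ is a block model.*

*Proof.* Theorem 1 shows that (c) implies (a), and clearly (a) implies (b). Assume (b), and let $\mathcal B\subseteq\mathcal G$ be the block model constructed in Theorem 2, with sets $D_j$. We claim the following.

> For every $j$ and every nonempty set $U$ disjoint from $D_j\cup\{j\}$, some valid $H(j,k;D)$ has $k\in U\subseteq D\cup\{k\}$.

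Suppose that this fails for $j$ and $U$. Write $s=s_j$, $y=\prod_{l\in U}s_l$ and $\chi(m)=\prod_{l\in U}(1-2m_l)$. Define $g=q\pi$ by
$$q(x)=u(x)(1+sy/2),\qquad \pi(m\mid x)=2^{-p}\{1+m_js\chi(m)/2\}.$$

This mechanism depends only on $x_j$, so only the statements for item $j$ need to be checked. Given $X$, any set of indicators that omits a member of $M_U$ is uniform. This verifies $S(j;D_j)$ and, by our supposition, every valid $H(j,k;D)$ with $k\in U$. If $k\notin U\cup\{j\}$, then $M_k$ is independent of all the other items and indicators, so $H(j,k;D)$ holds as well. Hence $g\in\mathcal G$. Its observed-data distribution satisfies
$$\frac{f(x_{\bar m},m)}{2^{-p}u(x_{\bar m})}=\begin{cases}1+sy/2,&m_U=0,\ m_j=0,\\ 1+y/4,&m_U=0,\ m_j=1,\\ 1,&m_U\ne0.\end{cases}\tag{7}$$

We now construct a second completion of (7). Let $U_1$ be the part of $U$ in the block of $j$. The rest of $U$ lies in later blocks, and $U_1$ is empty unless the block of $j$ is at random. Put $w=2^{-|U_1|}$.

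Consider an auxiliary problem with two binary items $(s,y)$ and missingness indicators $(M_j,N)$. Its observed-data distribution is as follows.

* The indicators are independent, with $\mathrm{pr}(M_j=0)=1/2$ and $\mathrm{pr}(N=0)=w$.
* In pattern $00$, the pair $(s,y)$ has distribution $q_0(s,y)=(1+sy/2)/4$.
* In pattern $10$, $y$ has distribution $(1+y/4)/2$.
* In pattern $01$, if it occurs, $s$ is uniform.

Lemma 1 gives a completion that is missing at random, with item distribution $q_1(s,y)$. At $q_0$, the left side of (1) equals $1+wy/8$. Therefore $q_1\ne q_0$.

Draw $X$ from $4q_1(s,y)u(x)$, and draw $(M_j,N)$ from the auxiliary mechanism. Set $M_{U_1}=0$ if $N=0$, and otherwise draw $M_{U_1}$ uniformly from the nonzero patterns. Let all remaining indicators be independent fair coins. Call the resulting positive distribution $g'$.

Only the block of $j$ has a kernel that depends on $X$. It depends on $x_j$ only when $m_j=0$, and on $x_U$ only when $m_{U_1}=0$, so it is at random. If $U_1$ is empty, then $N\equiv0$ and the kernel depends only on later blocks, so it is also itemwise. In either case $g'\in\mathcal B\subseteq\mathcal G$.

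Under $g'$, the pattern $M$ is uniform. Given $M$, the distribution of $X$ is $4u(x)$ times the auxiliary conditional probability of $(s,y)$ given $(M_j,N)$. Summing out $x_j$ averages over $s$, and summing out any item of $U$ averages over $y$. It follows that $g'$ also satisfies (7). But $(s,y)$ has distribution $q_0$ under $g$ and $q_1$ under $g'$. This contradicts (b) and proves the claim.

Now take any mechanism $\pi$ of $\mathcal G$, and two points $x,x'$ that differ only in coordinate $j$. On the patterns with $m_j=1$, let
$$\rho(m)=\pi(m\mid x')/\pi(m\mid x).$$
Let $U$ be the set of coordinates outside $D_j\cup\{j\}$ on which $\rho$ depends. If $U$ is nonempty, choose $H(j,k;D)$ as in the claim. By Lemma 4(c), $\rho$ is a function of $(m_D,m_k)$, and hence
$$\rho(m)=\frac{\pi(m_D,m_k,M_j=1\mid x')}{\pi(m_D,m_k,M_j=1\mid x)}.$$
By $H(j,k;D)$ this ratio does not depend on $m_k$, contradicting $k\in U$.

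So $\rho$ depends only on $m_{D_j}$. Summing over the other indicators and then using $S(j;D_j)$ gives
$$\rho(m)=\frac{\pi(m_{D_j},M_j=1\mid x')}{\pi(m_{D_j},M_j=1\mid x)}=\frac{\pi(m_{D_j}\mid x')}{\pi(m_{D_j}\mid x)}.$$
This is (3), and therefore $\mathcal G=\mathcal B$. ∎

By Lemma 4(a), a block model determines its sets $D_j$. These determine the ordered partition and the labels of the blocks with more than one item. There are consequently $4$, $20$ and $138$ models for $p=2$, $3$ and $4$.

Questionnaire items often have no natural order, and one may then want an assumption that does not distinguish among them.

**Corollary 1.** *Missingness at random and itemwise conditionally independent nonresponse are the only nonparametric saturated nonresponse models whose defining list is invariant under permutations of the items.*

*Proof.* The reductions in Lemmas 2 and 3, applied to all enumerations, give an invariant list of $S$ and $H$ statements. By Lemma 4(a), the relation $k\in D_j$ is then invariant. It therefore holds for all pairs or for none, so there is a single block. ∎

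## 5 Two applications

### 5.1 Missingness indicators in chained equations

A common way to allow for nonignorable nonresponse in chained-equations imputation is to add missingness indicators to the predictors (Tompsett et al., 2018; Beesley et al., 2021). Suppose that item $j$ is imputed from a saturated regression on $X_{-j}$ and $M_{D_j}$, where $D_j$ is now an arbitrary set not containing $j$. At the population level, this step replaces $g(x,m)$, for each pattern with $m_j=1$, by
$$g(x_{-j},m)\,g(x_j\mid x_{-j},m_{D_j},M_j=0).$$

We call the equations *compatible at $f$* if some positive completion of $f$ is unchanged by every step. Each step is idempotent and can be performed last. Compatibility therefore says exactly that one positive completion is stationary under every order of visiting the items.

**Corollary 2.** *The equations are compatible at every positive $f$ if and only if the sets $D_j$ have the form (2). In that case the common stationary completion is unique and belongs to the block model.*

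*Proof.* A positive distribution is unchanged by step $j$ if and only if it satisfies (3). These conditions define a nonresponse model in which each $S(j;D_j)$ is valid. Compatibility at every positive $f$ makes the model untestable, so Lemmas 4 and 5 give (2). Theorem 1 gives the rest. ∎

With four items, only $138$ of the $4096$ choices of indicators guarantee compatibility, even though every regression is saturated.

### 5.2 Trading one independence statement for another

The question of Sadinle and Reiter (2017) mentioned in the introduction involves only items and indicators. For such statements no trade is possible, and we need not assume that the model restricts only the mechanism.

**Theorem 4.** *Itemwise conditionally independent nonresponse is the only nonparametric saturated model defined by conditional independence statements among $X_1,\ldots,X_p,M_1,\ldots,M_p$.*

*Proof.* By Lemma 2, the model is defined by statements $X_j\perp M_j\mid C$, where $C$ consists of other items and indicators. The example in Lemma 4(a) works whether or not $C$ contains $X_2$. It shows that two statements for the same item condition on the same indicators.

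They also condition on the same items. Suppose that one statement for item 1 conditions on $X_2$ and another does not. Let only item 1 be subject to nonresponse. Take $X_1=X_2$ uniform on $\{0,1\}$ when $M_1=0$, and $X_2=0$ when $M_1=1$. Given $M_1=1$, the first statement makes $X_1$ zero and the second makes it uniform on $\{0,1\}$, which is impossible.

Each item thus has at most one statement. Suppose that item $j$ has none, or that its statement omits $X_k$ or $M_k$ for some $k\neq j$. Take $v=s_k$ or $v=1-2m_k$ accordingly, with either choice if there is no statement. Consider
$$g(x,m)=2^{-p}u(x)(1+\epsilon m_js_jv).$$
Any statement for $j$ holds because summing out the omitted variable removes the perturbation. Any statement for $l\ne j$ holds because $X_l$ or $M_l$ is independent of all the other items and indicators. The observed-data distribution does not depend on $\epsilon$, contradicting uniqueness. Every item therefore has the statement $X_j\perp M_j\mid X_{-j},M_{-j}$, and there are no others. ∎

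## 6 Symmetric models with pattern-specific assumptions

The complete-case missing-variable restriction of Little (1993) is symmetric and nonparametric saturated. It is absent from Corollary 1 because it imposes independence only at particular values of the indicators. To cover such assumptions, call an *exclusion* any restriction of the form
$$\pi(M_k=1\mid M_D=d,x)\text{ does not depend on }x_j,\tag{8}$$
where $k\notin D$ and $d$ is a single value. A *symmetric exclusion model* is the set of positive distributions satisfying a list of exclusions that is invariant under permutations of the items.

### 6.1 A family of intermediate models

**Definition 3.** For $r=1,\ldots,p$, the model $\mathcal C_r$ consists of the positive distributions for which, whenever $m_j=1$, the following ratio does not depend on $x_j$:
$$\frac{g(x,m)}{g(x,0)}\ \text{ if }|m|\le r,\qquad \frac{g(x,m)}{g(x,m-e_j)}\ \text{ if }|m|>r.$$

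Units with at most $r$ missing items borrow their conditional distributions from the complete cases. Units with more missing items borrow from the adjacent patterns. Thus $\mathcal C_1$ is the itemwise model and $\mathcal C_p$ is the complete-case restriction.

**Theorem 5.** *Each $\mathcal C_r$ is nonparametric saturated.*

*Proof.* Let $h_m=\log g(\cdot,m)$. Let $R_j$ be the operator that sets $x_j=0$ in a function, and put $\Delta_j=1-R_j$. These operators commute, and $\Delta_jR_j=0$. The model prescribes $\Delta_jh_m$, for every missing item $j$, in terms of patterns with fewer missing items. This determines $h_m$ up to a function of $x_{\bar m}$, which is then fixed by $f(x_{\bar m},m)$. By induction on $|m|$, it remains only to show that the prescriptions can be met.

For $|m|\le r$, they are met by $h_0$. For $|m|>r$, number the missing items $1,\ldots,n$ and write $h^j=h_{m-e_j}$. For $j\ne k$ we have
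$$\Delta_j\Delta_kh^j=\Delta_j\Delta_kh^k,$$
because by induction both sides equal $\Delta_j\Delta_kh_0$ if $|m|=r+1$, and $\Delta_j\Delta_kh_{m-e_j-e_k}$ otherwise. Put $h=\sum_{j=1}^nR_1\cdots R_{j-1}\Delta_jh^j$. Then
$$\Delta_kh=\Big(\sum_{j<k}R_1\cdots R_{j-1}\Delta_j+R_1\cdots R_{k-1}\Big)\Delta_kh^k=\Delta_kh^k,$$
since the operator in parentheses telescopes to the identity. ∎

For example, with three items, $\mathcal C_2$ agrees with the complete-case restriction except that
$$g(x\mid M=111)\propto f(x\mid M=000)\prod_{j=1}^3\frac{f(x_j\mid\text{only item }j\text{ observed})}{f(x_j\mid M=000)}.$$

### 6.2 Completeness of the family

**Theorem 6.** *There are exactly $p+1$ nonparametric saturated symmetric exclusion models: missingness at random and $\mathcal C_1,\ldots,\mathcal C_p$.*

*Proof.* Let $\mathcal G$ be such a model. By symmetry it suffices to study its exclusions with $j=1$.

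Take a positive observed-data distribution generated by making $X_2,\ldots,X_p$ uniform and independent of each other and of $(X_1^*,M)$. Exclusions are preserved when the categories of an item are relabelled. The unique completion is therefore invariant under relabelling the categories of items $2,\ldots,p$, so $X_{-1}$ is independent of $(X_1,M)$. Passing to limits, we find that every distribution of $(X_1^*,M)$, with zeros allowed, has a completion $(X_1,M)$ such that
$$X_1\perp M_k\mid M_D=d\tag{9}$$
for each listed exclusion with $j=1$.

If $k\ne1$, the context $M_D=d$ must specify $M_1=1$. Otherwise it contains two patterns with $m_1=0$ that differ in $m_k$, and setting $X_1=M_k$ on them violates (9).

Regard the values of $M_{-1}$ as vertices of the cube $V=\{0,1\}^{p-1}$, and write patterns as $(m_1,v)$. Layer $t$ consists of the vertices with $t$ ones. Each context specifies a face of $V$. We call it an *anchor* if $k=1$ and a *link* otherwise. There is at least one anchor, since otherwise all the distributions (6) with $j=1$ would belong to $\mathcal G$.

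*Distinct anchors are disjoint.* Suppose that $v$ lies in anchors $F$ and $F'$, and that $v'\in F\setminus F'$. Use the patterns $(0,v)$, $(1,v)$ and $(0,v')$, with $X_1=0$ in the first and $X_1=1$ in the last. Condition (9) for $F'$ forces $X_1=0$ in $(1,v)$, and then it fails for $F$.

A face with both a free and a fixed coordinate overlaps its distinct image under the transposition of those coordinates. Hence either $V$ is the only anchor, or the anchors are single vertices forming a union of layers. In the first case, every listed exclusion holds under missingness at random. Two nested nonparametric saturated models are equal, so $\mathcal G$ is that model. Assume the second case from now on, and join two vertices whenever they lie in a common link.

*Each connected component contains at most one anchor.* Otherwise, take a shortest path $v_0,\ldots,v_n$ between two anchors. Use the patterns $(1,v_0),\ldots,(1,v_n)$, together with $(0,v_0)$, where $X_1=0$, and $(0,v_n)$, where $X_1=1$. A link containing $v_i$ and $v_{i+1}$ contains no other vertex of this shortest path. By symmetry, (9) holds on the link for each of its free coordinates $k$, including one in which $v_i$ and $v_{i+1}$ differ. The value $X_1=0$ therefore propagates from $(0,v_0)$ along the path to $(0,v_n)$, a contradiction.

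*Each component contains an anchor.* Observe that a distribution
$$g(x,m)=2^{-p}u(x)\{1+\epsilon a(m)\phi(x)\}\tag{10}$$
satisfies (8) whenever $a$ is constant on the context $M_D=d$. If a component $K$ had no anchor, we could take $\phi=s_1$ and $a(m)=m_1I(m_{-1}\in K)$. The exclusions with $j=1$ would hold by this observation, and the others would hold because the mechanism depends only on $x_1$. The observed-data distribution would not depend on $\epsilon$, contradicting uniqueness.

A link that meets two consecutive layers contains an edge between them. By symmetry all such edges are joined, which connects both layers entirely. Each component is therefore a single vertex or a band of at least two consecutive layers. The anchors form a union of layers, so the unique anchor of a band is the bottom or the top vertex of $V$.

*It cannot be the top vertex.* Suppose that the band consists of layers $t,\ldots,p-1$, with $t<p-1$. In (10), take $\phi=\prod_js_j$ and $a(m)=I(|m|>t)$. Each link lies entirely inside or entirely below the band, and no anchor lies in layer $t$. Thus $a$ is constant on every context for $j=1$, and by symmetry on every listed context. Since $a(0)=0$ and summing out any item removes $\phi$, the observed-data distribution does not depend on $\epsilon$. This again contradicts uniqueness.

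We conclude that, for some $r\in\{1,\ldots,p\}$, all links lie within layers $0,\ldots,r-1$, and the anchors are the bottom vertex and the vertices in layers $r,\ldots,p-1$. All these exclusions hold in $\mathcal C_r$. For anchors this is Definition 3. For links it follows because, after division by $g(x,0)$, every term in the numerator and denominator of (8) is free of $x_1$. Hence $\mathcal C_r\subseteq\mathcal G$, and Theorem 5 gives equality.

Conversely, $\mathcal C_r$ is defined by these anchors, with all edges within layers $0,\ldots,r-1$ as links. Missingness at random is defined by the anchor $V$, with all edges as links. These models are nonparametric saturated by Theorem 5 and Lemma 1. If two of them coincided, the union of their lists would also define a nonparametric saturated model. But that union has overlapping anchors or two anchors in one component, which we have shown to be impossible. ∎

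## 7 Some cautions on the scope of the results

Theorem 3 concerns assumptions on the mechanism alone, and this hypothesis cannot be dropped. With two items, the statements $X_1\perp M_1\mid X_2^*$ and $X_2\perp M_2\mid X_1,M_1$ define a nonparametric saturated model, as one sees by completing item 1 and then item 2. If it were a nonresponse model, the proof of Lemma 3 would show it to be the itemwise model. However, it gives $X_1$ the same distribution in patterns $01$ and $11$, which the itemwise model generally does not. We have also not classified asymmetric exclusion models, or restrictions that compare arbitrary sets of patterns, such as the pattern graphs of Chen (2022).

Our results are for finite sample spaces, with any numbers of categories and with all missingness patterns possible. An assumption that is to be nonparametric saturated for every type of item must be so for binary items, so the necessary conditions apply to it as well. The converse requires more care. For two continuous items, with densities $f_m$ within patterns, the itemwise model makes the density in pattern $11$ proportional to
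$$\frac{f_{00}(x_1,x_2)f_{01}(x_1)f_{10}(x_2)}{f_{00}(x_1)f_{00}(x_2)}.$$
This is not integrable when $f_{00}$ is standard bivariate normal with correlation $1/2$ and both $f_{01}$ and $f_{10}$ are centered normal with variance $4$. Block models for continuous items therefore need integrability conditions in addition to their independence statements.
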